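# Learning Context-Free Grammars with Long Productions and Hidden Nonterminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial-time algorithms for learning a context-free grammar from equivalence and nonterminal membership queries need a constant bound on the number of nonterminals in a production. We replace this number by a smaller parameter, the *width*. Every LR grammar has width one, and so is learnable in polynomial time however long its productions are. For LR grammars with a fixed subpansive tree, queries about the start symbol and the recursive nonterminals suffice. In contrast, one unrestricted long production makes learning cryptographically hard.

## 1 Introduction

How much must a teacher reveal for a grammar to be learned efficiently? For finite automata, membership and equivalence queries are enough [2]. For context-free grammars (CFGs) they are not, under cryptographic assumptions [3]. Sakakibara [12] therefore used queries about derivation trees, and Ishizaka [9] restricted the targets to simple deterministic grammars. Angluin [1] let the learner ask whether a given nonterminal derives a given string. She showed that the *k-bounded* CFGs, which have at most $k$ nonterminal occurrences in each right-hand side, are then learnable in polynomial time for fixed $k$.

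Sugimoto, Toyoshima, Shimozono and Hirata [14] used the same queries to learn *hierarchical* CFGs with a given *subpansive tree* on the nonterminals. The statement of their main theorem does not mention $k$, but its proof treats $k$ as a constant. Section 7 explains why some such restriction is needed. The later extension to elementary formal systems [13] also bounds the number of atoms in the body of a rule. One cannot remove the bound by splitting long productions, because the teacher does not answer queries about the new nonterminals. A related problem, posed in [14], is learning with an *incomplete* tree, which gives only some of the nonterminals.

In this paper, we treat both problems through the *width* of a grammar. Our main theorem states that grammars of bounded width are polynomial-time learnable, with CFGs as hypotheses. It covers the following targets:

1. All $k$-bounded CFGs, and hence the targets of [1, 14].
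2. All LR($\ell$) grammars [11] for fixed $\ell$, and all LR-regular grammars [6] with a given lookahead automaton. The productions may be arbitrarily long. The time is polynomial in the size of the grammar, rather than in that of its parser.
3. The same grammars when only some nonterminals can be queried, provided that derivation paths meet these at bounded intervals. For a fixed subpansive tree, every nonrecursive nonterminal other than the start symbol may be withheld.

The hypotheses of this algorithm contain new nonterminals, as in [9]. A second algorithm uses only the target's nonterminals, as in [1, 14]. It learns a class containing all $k$-bounded CFGs and all $\varepsilon$-free LL($k$) grammars.

Our procedure for deleting false productions is Angluin's [1]. Naming an unknown nonterminal by a context is also an established idea [2, 5, 9, 10]. The new point is that a single prefix, combined with lookahead, can stand for a position inside a production. The language so named may be larger than the true one, but we show that it is accurate enough to protect every needed production from deletion.

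Section 3 defines the width, and Section 4 bounds it for LR grammars. Sections 5 and 6 give the two algorithms, and Section 7 gives the hardness result.

## 2 Preliminaries

Let $G=(\Sigma,N,P,S)$ be a CFG. We assume that each nonterminal of a target occurs in the derivation of some sentence. The size $|G|$ is the sum of $1+|\alpha|$ over the productions $A\to\alpha$. For $\alpha\in(N\cup\Sigma)^*$, we write $L_G(\alpha)$, or $L(\alpha)$, for the set of terminal strings derived from $\alpha$. A rightmost derivation step is written $\Rightarrow_r$. A string $v\in\Sigma^*$ is a *right context* of $A$ if $S\Rightarrow^*xAv$ for some $x\in\Sigma^*$. In that case $S\Rightarrow_r^*\delta Av$ for some $\delta$.

A CFG is *hierarchical* if its nonterminals can be assigned levels so that each production for $A$ contains only terminals, $A$, and nonterminals of lower level. In such a grammar, $A$ is *recursive* if it occurs in the right-hand side of one of its own productions. A tree on $N$ with root $S$ is a *subpansive tree* if, whenever $A$ is an ancestor of $B$, we have $xL(B)v\subseteq L(A)$ for some $x,v\in\Sigma^*$ [14].

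The learner is given a set $V\subseteq N$ of *visible* nonterminals, with $S\in V$. The other nonterminals are *hidden*. There are two kinds of queries.

- A *nonterminal membership query* asks whether $w\in L(A)$, for $A\in V$.
- An *equivalence query* presents a CFG $H$. The answer is *yes* if $L(H)=L(G)$. Otherwise it is an arbitrary *positive* counterexample in $L(G)-L(H)$ or *negative* counterexample in $L(H)-L(G)$.

Throughout, $n\ge2$ bounds the length of the counterexamples received. The learner does not know $n$.

A *lookahead* $\Lambda$ is a deterministic finite automaton that reads from right to left. Let $R$ be its set of states and $r_0$ its initial state. We write $y\cdot r$ for the state reached from $r$ on $y$, and $y\approx y'$ if $y\cdot r_0=y'\cdot r_0$. Thus $y\approx y'$ implies $xy\approx xy'$. The learner is given $\Lambda$. The *trivial* lookahead has one state. The lookahead $\Lambda_\ell$ remembers the leftmost $\ell$ letters and has at most $(|\Sigma|+1)^\ell$ states.

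## 3 A Context-Free Grammar and Its Width

We describe a grammar by cutting its derivations into short pieces over the visible nonterminals.

**Definition 1.** A *chain grammar* over $V$ is a CFG $C$ whose nonterminals are the members of $V$ and of disjoint sets $Q_A$ of *links*, one set for each $A\in V$. Every production has the form

$$X\to\gamma\qquad\text{or}\qquad X\to\gamma q,$$

where $\gamma\in(V\cup\Sigma)^*$ and, for some $A\in V$, we have $X\in\{A\}\cup Q_A$ and $q\in Q_A$.

For $q\in Q_A$, let $I(q)$ be the union of the languages $L_C(\gamma_1\cdots\gamma_j)$ over all sequences of productions

$$A\to\gamma_1q_1,\quad q_1\to\gamma_2q_2,\quad\ldots,\quad q_{j-1}\to\gamma_jq .$$

Thus $I(q)L_C(q)\subseteq L_C(A)$.

**Definition 2.** A link $q\in Q_A$ is *firm* if

$$uy\in L_C(A)\ \Longrightarrow\ u'y\in L_C(A)$$

whenever $u,u'\in I(q)$, $y\ne\varepsilon$, and $yv\approx y_0v$ for some $y_0\in L_C(q)$ and some right context $v$ of $A$ in $C$.

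The string $y$ need not belong to $L_C(q)$, and the derivation of $uy$ need not use $q$.

**Definition 3.** A *presentation of $G$ of width $k$*, with respect to $V$ and $\Lambda$, is a chain grammar $C$ over $V$ such that:

1. $L_C(A)=L_G(A)$ for every $A\in V$;
2. each piece $\gamma$ contains at most $k$ nonterminal occurrences;
3. every link is firm.

The *width* of $G$ is the least such $k$. The presentation is unknown to the learner.

**Proposition 1.** If $G$ is $k$-bounded and $V=N$, then $G$ has a presentation of width $k$ and size $|G|$.

*Proof.* Take $C=G$, with no links. □

**Example 1.** For any $X_1,\ldots,X_m\in\{B,D\}$ in which both symbols occur, consider

$$S\to SS\mid A,\quad A\to X_1\cdots X_m,\quad B\to aBb\mid c,\quad D\to aDb\mid c\mid d .$$

These grammars are ambiguous and hierarchical, and they share one subpansive tree. They are $k$-bounded only for $k\ge m$.

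Replace the long production by $A\to X_1q_1$, $q_1\to X_2q_2$, …, $q_{m-1}\to X_m$. Since $L(B)$ and $L(D)$ are prefix-free, so is $I(q_i)=L(X_1\cdots X_i)$. For $u\in I(q_i)$, it follows that $uy\in L(A)$ iff $y\in L(X_{i+1}\cdots X_m)$. Every link is therefore firm for the trivial lookahead, and the width is at most 2.

## 4 An LR Grammar

We say that $G$ is *LR($\Lambda$)* if the conditions

$$S\Rightarrow_r^*\delta Bw\Rightarrow_r\delta\chi w,\qquad
S\Rightarrow_r^*\psi\Rightarrow_r\delta\chi w',\qquad w\approx w',$$

where $w,w'\in\Sigma^*$, imply $\psi=\delta Bw'$. Every LR($\ell$) grammar is LR($\Lambda_\ell$), and every LR-regular grammar is LR($\Lambda$) for some $\Lambda$. The next lemma is a form of the familiar fact that the moves of an LR parser depend on the unread input only through the lookahead.

**Lemma 1.** Let $G$ be LR($\Lambda$), and let $v$ be a right context of $A$. Suppose that $A\Rightarrow_r^*\alpha y_0$, where $y_0\in\Sigma^*$, and let $y\in\Sigma^+$ satisfy $yv\approx y_0v$. If $uy\in L(A)$ for some $u\in L(\alpha)$, then $A\Rightarrow^*\alpha y$.

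*Proof.* Choose derivations $S\Rightarrow_r^*\delta Av$ and

$$\alpha=\omega_0\Rightarrow_r\omega_1\Rightarrow_r\cdots\Rightarrow_r\omega_m=u.$$

We prove $A\Rightarrow_r^*\omega_jy$ by downward induction on $j$. The case $j=m$ is the assumption.

Suppose that $A\Rightarrow_r^*\omega_jy$ with $j>0$. Since $y\neq\varepsilon$, this derivation has a last step $\psi\Rightarrow_r\omega_jy$. Write $\omega_{j-1}=\varphi Bx$ and $\omega_j=\varphi\chi x$ with $x\in\Sigma^*$. Then

$$S\Rightarrow_r^*\delta\varphi Bxy_0v\Rightarrow_r\delta\varphi\chi xy_0v,
\qquad
S\Rightarrow_r^*\delta\psi v\Rightarrow_r\delta\varphi\chi xyv .$$

As $xy_0v\approx xyv$, the LR condition gives $\delta\psi v=\delta\varphi Bxyv$. Hence $\psi=\omega_{j-1}y$. □

We say that $V$ has *gap $h$* if no path in a derivation tree contains more than $h$ consecutive hidden nonterminals. In particular, $V=N$ has gap 0.

**Proposition 2.** If $G$ is LR($\Lambda$) and $V$ has gap $h$, then $G$ has a presentation of width 1 and size $O((h+1)|G|^{h+1})$.

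*Proof.* The links in $Q_A$ are the sequences of dotted productions

$$q=(A_0\to\alpha_0\bullet A_1\beta_0)\cdots
(A_{j-1}\to\alpha_{j-1}\bullet A_j\beta_{j-1})\,
(A_j\to\alpha_j\bullet\beta_j),$$

where $A_0=A$ and $A_1,\ldots,A_j$ are hidden. Thus $j\le h$. For each production $A\to\alpha$ of $G$, the grammar $C$ rewrites $A$ to the link $(A\to\bullet\,\alpha)$. The productions for $q$ are as follows.

1. If $\beta_j$ begins with $X\in V\cup\Sigma$, then $q\to Xq'$, where $q'$ moves the last dot over $X$.
2. If $\beta_j$ begins with a hidden $B$, then $q\to q'$ for each $q'$ obtained by appending a dotted production $(B\to\bullet\,\chi)$.
3. If $\beta_j=\varepsilon$ and $j>0$, then $q\to q'$, where $q'$ drops the last entry and moves the preceding dot over $A_j$.
4. If $\beta_j=\varepsilon$ and $j=0$, then $q\to\varepsilon$.

There are at most $(h+1)|G|^{h+1}$ links. Each is the left-hand side of at most one production of kind 1, 3 or 4, and the right-hand side of at most one other production. This gives the size bound.

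These productions traverse the derivation trees of $G$ from left to right. Hence the visible nonterminals have the same languages and right contexts in $C$ as in $G$. Moreover, with $\alpha=\alpha_0\cdots\alpha_j$,

$$I(q)\subseteq L_G(\alpha),\qquad L_C(q)=L_G(\beta_j\cdots\beta_0).$$

For each $y_0\in L_C(q)$ we have $A\Rightarrow_r^*\alpha y_0$ in $G$. Now let $u,u',y$ be as in Definition 2, with $uy\in L(A)$. Lemma 1 gives $A\Rightarrow^*\alpha y\Rightarrow^*u'y$. So $q$ is firm. □

## 5 Learnability of CFGs of Bounded Width

**Theorem 1.** *Fix $k\ge1$. There is a deterministic algorithm that, given $V$ and $\Lambda$, exactly learns every CFG with a presentation of width $k$. It uses equivalence queries and membership queries for the nonterminals in $V$. If the presentation has size $s$, the algorithm receives at most $s$ positive counterexamples and runs in time $(sn|R|)^{O(k)}$.*

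*Proof.* The algorithm keeps a set $W$ consisting of $\varepsilon$ and all substrings of the positive counterexamples. Its *names* are the symbols $A\in V$ and the triples $[A,u,e]$, where $A\in V$, $u\in W$ and $e\in\{0,1\}$. Their *meanings* are

$$M(A)=L(A),\qquad M([A,u,e])=\{y\mid uy\in L(A),\ |y|\ge e\}.$$

For each name $X$ and each $p,r\in R$, there is a nonterminal $X_{p,r}$ with meaning

$$M(X_{p,r})=\{y\in M(X)\mid y\cdot r=p\}.$$

One query decides whether a string belongs to a meaning.

A *candidate* is a production $Y_0\to w_0Y_1w_1\cdots Y_mw_m$ over these nonterminals, with $m\le k+1$ and all $w_i\in W$. It is *sound* if

$$w_0M(Y_1)w_1\cdots M(Y_m)w_m\subseteq M(Y_0).$$

Let $Z$ be the set of deleted candidates. The hypothesis $H(W,Z)$ has a new start symbol $S'$, the productions $S'\to S_{p,r_0}$ for $p\in R$, and all candidates outside $Z$. Figure 1 gives the algorithm.

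```
Learn_Width
Input  : the visible nonterminals V and a lookahead Λ
Output : a CFG for the target language
W := {ε};  Z := ∅;
while the equivalence query on H(W,Z) returns a string w do
    if H(W,Z) does not derive w then
        add all substrings of w to W
    else
        find an unsound candidate from w and add it to Z;
output H(W,Z);
```

**Fig. 1.** The procedure *Learn_Width*

*Negative counterexamples.* Parse $w$ bottom-up. That is, list the pairs $(Y,z)$ such that $z$ is a substring of $w$ derived from $Y\neq S'$, justifying each pair by a candidate and earlier pairs. Some pair has $z\notin M(Y)$, since a pair $(S_{p,r_0},w)$ is listed and $w\notin L(G)$. Find the first such pair by queries. The candidate that justifies it is unsound. Thus each negative counterexample deletes a new candidate, and no sound candidate is ever deleted.

*Positive counterexamples.* Let $C$ be the presentation. For the analysis, fix a derivation tree in $C$ for each positive counterexample.

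When a link $q\in Q_A$ first occurs in these trees, choose one occurrence. Let $u_q\in I(q)$ be the string derived by the part of its chain that precedes it. This is a substring of the counterexample, so it enters $W$. Put $e_q=0$ if $\varepsilon\in L_C(q)$, and $e_q=1$ otherwise. Give $q$ the name $[A,u_q,e_q]$ from then on. A visible nonterminal is its own name.

Consider a derivation tree of a sentence in $C$, all of whose links have names. Relabel each nonterminal node by its name with indices $p,r$. Here $r=v\cdot r_0$ for the part $v$ of the sentence to the right of the node, and $p=y\cdot r$ for the yield $y$ of the node. We claim that every production in the relabeled tree is sound.

The indices come from a single run of $\Lambda$, so the condition on the indices of the left-hand side holds automatically. It remains to check the condition given by its name. Let the original production have left-hand side $X\in\{A\}\cup Q_A$. Put $u=\varepsilon$ if $X=A$, and $u=u_X$ otherwise.

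First suppose that the production is $X\to\gamma$, and let $x\in L(\gamma)$. Then $ux\in L(A)$. If $X$ is a link and $x=\varepsilon$, then $e_X=0$. So $x$ belongs to the meaning of the name of $X$.

Next suppose that the production is $X\to\gamma q$. Let $y_0$ be the yield of this occurrence of $q$, and let $v$ be the part of the sentence to its right. Links occur only at the right ends of productions, so $v$ is a right context of $A$. Take any $x\in L(\gamma)$ and any $y$ in the meaning of the relabeled $q$. Then

$$ux\in I(q),\qquad u_qy\in L(A),\qquad yv\approx y_0v .$$

If $y\ne\varepsilon$, the firmness of $q$ gives $uxy\in L(A)$. If $y=\varepsilon$, then $e_q=0$, so $\varepsilon\in L_C(q)$ and again $uxy\in L(A)$. Finally, if $X$ is a link and $xy=\varepsilon$, then both $\gamma$ and $q$ derive $\varepsilon$, so $e_X=0$. This proves the claim.

Now suppose that the tree of a new positive counterexample $w$ used only productions of $C$ that occur in earlier trees. Then its links would already have names, and the terminal strings in its productions would be in $W$. Its relabeled productions would be sound candidates, none of which has been deleted. The hypothesis would derive $w$, a contradiction. Hence each positive counterexample uses a new production of $C$, and there are at most $s$ of them.

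*Running time.* We have $|W|=O(sn^2)$ and $|V|\le s$. There are therefore $(sn|R|)^{O(k)}$ candidates in the whole run, which also bounds the number of negative counterexamples. To parse a counterexample, we try each candidate on each of $n^{O(k)}$ divisions of a substring, and repeat until no new pair appears. The total time is $(sn|R|)^{O(k)}$. □

**Corollary 1.** The following targets are learnable from equivalence and nonterminal membership queries.

1. The $k$-bounded CFGs with $V=N$, in time $(|G|n)^{O(k)}$.
2. The LR($\Lambda$) grammars with $V=N$, in time $(|G|n|R|)^{O(1)}$.
3. The LR($\Lambda$) grammars in which $V$ has gap $h$, in time $(|G|^{h+1}n|R|)^{O(1)}$.
4. For a fixed tree $T$, the hierarchical LR($\Lambda$) grammars with subpansive tree $T$, in polynomial time, when only $S$ and the recursive nonterminals are visible.

*Proof.* The first three parts follow from Theorem 1 and Propositions 1 and 2. In the last part, levels strictly decrease along a path of hidden nonterminals. So the gap is at most the number of nodes of $T$. □

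The exponent in part 2 is an absolute constant, whereas the exponent in [1] grows linearly with the number of nonterminals in a production. Part 3 is an improvement even for 2-bounded grammars. Substituting for their hidden nonterminals and then applying [1] gives an exponent of order $2^h$, in place of our $O(h+1)$.

## 6 Learnability without New Nonterminals

In this section $V=N$, and hypotheses may use only the nonterminals in $N$. Fix $k\ge1$. For $A\in N$, $u\in\Sigma^*$ and $\theta\in(N\cup\Sigma)^k$, put

$$M\langle A,u,\theta\rangle=\{y\in L(\theta)\Sigma^*\mid uy\in L(A)\}.$$

Membership of $y$ in this set can be decided in polynomial time by queries on $uy$ and on the substrings of $y$.

**Definition 4.** A production $A\to X_1\cdots X_m$, with $X_i\in N\cup\Sigma$ and $m>k$, is *$k$-predictive* if no $X_i$ derives $\varepsilon$ and

$$M\langle A,u,X_{i+1}\cdots X_{i+k}\rangle=L(X_{i+1}\cdots X_m)$$

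for all $1\le i\le m-k$ and $u\in L(X_1\cdots X_i)$.

**Proposition 3.** In an $\varepsilon$-free LL($k$) grammar, every production longer than $k$ is $k$-predictive.

*Proof.* The inclusion from right to left is immediate. Let $y$ belong to the left-hand side. It has a prefix in $L(X_{i+1}\cdots X_{i+k})$. This prefix has length at least $k$ and extends to some $y_0\in L(X_{i+1}\cdots X_m)$. So $uy$ and $uy_0$ agree on their first $|u|+k$ letters.

Take a leftmost derivation of $uy_0$ from $A$ that begins with the given production and derives $u$ from $X_1\cdots X_i$. Place it and a leftmost derivation of $uy$ in the same context of $A$. Until the first derivation reaches $uX_{i+1}\cdots X_m$, both see the same next $k$ letters. By the LL($k$) condition, they make the same steps. Hence $y\in L(X_{i+1}\cdots X_m)$. □

**Theorem 2.** *Suppose that each production of $G$ has at most $k$ nonterminal occurrences or is $k$-predictive. Then $G$ is exactly learnable in time $(|G|n)^{O(k)}$ from nonterminal membership queries and equivalence queries on CFGs over $N$.*

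*Proof.* We keep a set $W$ closed under substrings, initially $\{\varepsilon\}$. Let $q,q'$ range over the triples $\langle A,u,\theta\rangle$ with $u\in W$, and let $X$ range over single symbols. Only terminals that belong to $W$ are used. The candidates are:

- (a) the productions over $N$ with at most $k$ nonterminal occurrences, whose terminal strings are in $W$;
- (b) the inclusions $L(A)\supseteq L(X)M(q)$;
- (c) the equations $M(q)=L(X)M(q')$ and $M(q)=L(\theta)$.

We read a production $A\to\alpha$ as the inclusion $L(A)\supseteq L(\alpha)$. Each candidate is then a statement about the target's languages, and queries test it on any given string.

The hypothesis contains the undeleted candidates (a). In addition, for each undeleted candidate (b), we look for a shortest sequence of undeleted equations

$$M(q)=L(Y_1)M(q_1),\quad\ldots,\quad M(q_{j-1})=L(Y_j)M(q_j),\quad M(q_j)=L(\theta),$$

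where $j=0$ is allowed. If there is one, we include the single production $A\to XY_1\cdots Y_j\theta$.

Given a counterexample $w$, we delete every remaining candidate that fails on a substring of $w$. If none fails, we add the substrings of $w$ to $W$. Call a production of $G$ *covered* if its right-hand side derives a member of $W$. We show that each step of the second kind covers a new production.

Suppose that no candidate fails. For every chosen sequence, the languages $M(q)$ and $L(Y_1\cdots Y_j\theta)$ then agree on the substrings of $w$. Hence every production of the hypothesis is valid on these substrings, and $w$ is a positive counterexample.

Assume that every production whose right-hand side derives a substring of $w$ is covered. We prove that the hypothesis derives from $A$ every substring $z\in L(A)$ of $w$. The induction is on $|z|$, and then on the least height of a derivation tree of $z$ from $A$ in $G$. Consider the root production of such a tree.

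If it has at most $k$ nonterminal occurrences, it is a true candidate (a). So it is in the hypothesis, and the induction applies to its subtrees.

Otherwise it is a $k$-predictive production $A\to X_1\cdots X_m$. Since it is covered, $W$ contains a string $x_1\cdots x_m$ with $x_i\in L(X_i)$. Consider the triples

$$t_i=\langle A,\ x_1\cdots x_i,\ X_{i+1}\cdots X_{i+k}\rangle\qquad(1\le i\le m-k).$$

They give a true inclusion $L(A)\supseteq L(X_1)M(t_1)$ and a complete sequence of true equations starting from $t_1$. None of these is ever deleted. The hypothesis therefore has a production $A\to X_1\beta$, where $L(\beta)$ agrees with $M(t_1)=L(X_2\cdots X_m)$ on the substrings of $w$. Hence $z=xy$ with $x\in L(X_1)$ and $y\in L(\beta)$, both nonempty. The induction applies to $x$ and to the substrings of $y$.

It follows that the hypothesis derives $w$, a contradiction. Thus $W$ is enlarged at most $|P|$ times. There are $(|G|n)^{O(k)}$ candidates in all, and every other counterexample deletes at least one. □

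## 7 Hardness of One Long Production

Neither theorem is likely to extend to all hierarchical CFGs. As in [14], a DNF formula can be written with one production for $S$ per term, together with $X\to0\mid1$; see [8] for related reductions. Here the subpansive tree is a single edge, and queries about $X$ give no information. If nonuniform one-way functions exist, membership queries do not help in predicting DNF formulas [3]. Without them, prediction is hard under the random $K$-SAT assumption of [7].

When the tree is part of the input, one long production suffices for hardness. The proof uses the test for unequal copies due to Angluin and Kharitonov [3].

**Theorem 3.** *Consider the hierarchical CFGs in which all productions but one are right-linear. Suppose that they are polynomial-time learnable from equivalence and nonterminal membership queries, given a subpansive tree and $V=N$. Then Boolean formulas are polynomial-time predictable with membership queries.*

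The conclusion is false if inverting RSA, deciding quadratic residuosity, or factoring Blum integers is intractable [3].

*Proof.* Let $F$ be a formula on $m$ variables. An *instruction* is a triple $J=(i,\pi_0,\pi_1)$, where $i\le m$ and $\pi_0,\pi_1$ are permutations of $\{1,\ldots,5\}$. On input $x$, it applies $\pi_{x_i}$. By Barrington's theorem [4], there is a sequence $J_1,\ldots,J_t$, of length polynomial in the size of $F$, that carries 1 to 1 iff $F(x)=1$. By padding, we may assume that $t$ is known.

Let $\Sigma=\{0,1,\#,a_1,\ldots,a_5\}$. Put $\sigma=a_1\cdots a_5$, $\lambda_j=a_1\cdots a_j$ and $\rho_j=a_{j+1}\cdots a_5$. Let $w(x)=(\sigma x)^t\sigma$. For each of the $O(m)$ instructions $J=(i,\pi_0,\pi_1)$, take a nonterminal $B_J$ with

$$L(B_J)=\{\rho_j\,x\,\lambda_{\pi_{x_i}(j)}\mid 1\le j\le5,\ x\in\{0,1\}^m\}.$$

This language has an acyclic automaton of size $O(m)$.

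Also take a nonterminal $D$ that derives all strings not of the form $w(x)$. A nondeterministic automaton recognizes these by finding either an error of format or a position where two consecutive binary blocks differ. It has polynomial size and needs no cycles other than loops. So all these languages have small hierarchical right-linear grammars. Add the productions

$$S\to D,\qquad S\to\#B_J\ \text{ for every }J,\qquad S\to\lambda_1B_{J_1}\cdots B_{J_t}\rho_1 .$$

Only the last production depends on $F$. Every nonterminal is reachable without it, so a spanning tree of the remaining occurrence graph is a subpansive tree independent of $F$.

Since $\lambda_j\rho_{j'}=\sigma$ iff $j=j'$, the last production derives $w(x)$ iff $F(x)=1$. No other production for $S$ derives $w(x)$, and all other strings belong to $L(D)$. Each nonterminal membership query can therefore be answered with at most one membership query to $F$. Replacing equivalence queries by tests on random examples, as in [2], gives a predictor for $F$. □

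## 8 Concluding Remarks

We have extended polynomial-time learning with nonterminal membership queries from $k$-bounded grammars to grammars of bounded width. For LR grammars, this removes every restriction on the length of productions. It also solves the problem of incomplete subpansive trees for these grammars when the tree is fixed and the missing nonterminals are nonrecursive.

Two questions remain open. Theorem 1 introduces new nonterminals, and Theorem 2 avoids them only for a class that does not contain all LR grammars. We do not know whether they can be avoided for all LR grammars. Also, the hard grammars of Section 7 are ambiguous. We do not know whether all unambiguous CFGs, with productions of any length, are polynomial-time learnable from these queries.
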